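\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bLam}{\hat{\bm{\Lambda}}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

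\title{One Quadratic Determines the Whitened Max-Margin Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whitening can make a linear probe less dependent on spurious features.
\citet{holstege2026} support this with a theorem that gives the limits of the whitened max-margin classifier when the number of noise features exceeds the sample size and grows in proportion to it.
We give a short, self-contained proof of their theorem, with the same assumptions and conclusions.
The classifier is determined by a random quadratic polynomial in two variables, whose limit we find by projecting one Gaussian vector.
The minimizer of this polynomial gives the core and spurious coefficients, and its minimum gives the norm of the noise coefficients.
The proof needs no matrix inversion identities and quotes no result on random matrices.
\end{abstract}

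\section{Introduction}

An overparameterized classifier can fit most of its training data with a spurious feature and memorize the rest with noise features \citep{sagawa2020,puli2023}.
\citet{holstege2026} propose to counter this by \emph{whitening} the data before fitting a linear probe.
Their main theorem concerns data with one core feature, one spurious feature and many Gaussian noise features.
It gives three limits for the max-margin classifier after whitening: the core coefficient, the spurious coefficient, and the normalized squared norm of the noise coefficients.

Their proof first finds a closed form for the classifier by solving a relaxed optimization problem.
It then expands the signal block and the noise block separately with the Woodbury identity, and takes limits using a property of the inverse Wishart distribution.

We show that the closed form is not needed.
We fix the two signal coefficients and ask how much squared norm the noise features need in order to fit the residual.
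After a change of basis, this is the problem of solving one linear equation on a subspace, and the answer is asymptotically a constant times the squared length of the residual.
The theorem thereby reduces to least squares with two regressors.
Its three limits are the two regression coefficients and a multiple of the residual variance.

Section~\ref{sec:related} credits the ideas that we use.
Section~\ref{sec:theory} reduces the classifier to an interpolator.
Section~\ref{sec:dgp} states the theorem and compares the two proofs, and Section~\ref{sec:conclusion} concludes.
The complete proof consists of Section~\ref{sec:theory} and Appendix~\ref{app:main}.

\section{Related work}
\label{sec:related}

\textbf{Whitening \& uniform margins}: Theorem~\ref{thm:main} is due to \citet{holstege2026}, and theirs is the only earlier proof we know of.
The observation in Section~\ref{sec:theory} is also theirs.
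They use it to connect whitening to the uniform margins of \citet{puli2023} and to treat an underparameterized case (their Section~3.2 and Appendix~A.2), but take a longer route for the main theorem.
Without whitening, conditions under which the max-margin classifier interpolates the labels are given by \citet{muthukumar2021} and \citet{hsu2021}.

\medskip\noindent
\textbf{Noise features in minimum-norm interpolation}: \citet{sagawa2020} explain reliance on spurious features through the norm that memorization requires.
\citet{kobak2020} and \citet{zhou2020} show that noise features act as a ridge penalty when their number tends to infinity at a fixed sample size.
Their argument uses that the Gram matrix of the noise approaches a multiple of the identity, which fails in the proportional regime considered here.
Splitting the interpolator into a regression on the signal features and a part that absorbs the residual is central to \citet{lecue2022}.
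The same two-stage minimization is used for general norms by \citet[Section~4.1]{barzilai2026}.
We borrow this decomposition.
With only two signal features, it suffices to study one residual at a time, so we need no uniform control of the noise matrix.

\medskip\noindent
\textbf{Classical tools}: Lemma~\ref{lem:cost} is a geometric form of the chi-square law for inverse Wishart quadratic forms \citep[Section~3.2]{muirhead1982}, which \citet{holstege2026} quote.
We prove it by the standard device of taking the distance from one row of a matrix to the span of the others (see, e.g., \citealp{tao2010}).
Passing from pointwise limits of convex objectives to limits of their minimizers is also standard \citep{hjort1993}.
We need only the quadratic case, which we verify directly.

\section{The max-margin classifier after whitening}
\label{sec:theory}

Let the rows of $\bX\in\R^{n\times d}$ be centered observations with labels $\by\in\{-1,1\}^n$.
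Write $\bX^\top\bX/(n-1)=\bU\bLam\bU^\top$, keeping only the nonzero eigenvalues in $\bLam$.
The empirically whitened data are $\bZ:=\bX\bU\bLam^{-1/2}$, so that $\bZ^\top\bZ=(n-1)\bm I$.
The max-margin classifier on these data, and its expression in the original coordinates, are
\begin{align}
\hat{\bv}:=\argmin_{\bv}\|\bv\|_2^2
\quad\text{s.t.}\quad y_i(\bZ\bv)_i\ge1,\ \forall i,
\qquad\qquad
\hat{\bw}:=\bU\bLam^{-1/2}\hat{\bv}.
\label{eq:def}
\end{align}

Recall that a solvable linear system has exactly one solution in the row space of its matrix.
This is its shortest solution, and it is linear in the right-hand side.

As $\bv$ varies, $\bw=\bU\bLam^{-1/2}\bv$ ranges over the row space of $\bX$, with $\bX\bw=\bZ\bv$.
Every feasible $\bv$ satisfies
\begin{align*}
(n-1)\|\bv\|_2^2=\sum_{i=1}^n(\bX\bw)_i^2\ge n,
\end{align*}
with equality exactly when $\bX\bw=\by$.
Hence, \emph{if $\bX\bw=\by$ is solvable, then $\hat{\bw}$ is its shortest solution.}

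\section{Synthetic data-generating process}
\label{sec:dgp}

We work with the training distribution of \citet{holstege2026}, writing $\rho$ for their $\rho_{\mathrm{tr}}$.
Given the labels, the observations are independent.
An observation with label $y$ has a spurious attribute $a\in\{-1,1\}$, which equals $y$ with probability $(1+\rho)/2$.
Its features are $(x_c,x_s,\bm\epsilon)\in\R^{2+q}$, where $x_s=\gamma x_a$ and, independently given $(y,a)$,
\begin{align}
x_c\sim\mathcal N(y,\sigma^2),\qquad
x_a\sim\mathcal N(a,\sigma^2),\qquad
\bm\epsilon\sim\mathcal N\!\left(\bm 0,\frac{\sigma_\epsilon^2}{q}\bm I_q\right).
\label{eq:dgp}
\end{align}
Subtracting the sample mean gives the design $\bX=(\bC\ \bE)$.
The signal block $\bC\in\R^{n\times2}$ holds the core feature $x_c$ and the spurious feature $x_s$, and $\bE\in\R^{n\times q}$ holds the noise.

\begin{theorem}[Whitened max-margin limits; \citealp{holstege2026}, Theorem~1]
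\label{thm:main}
Fix $\gamma,\sigma,\sigma_\epsilon>0$ and $0<\rho<1$, and put
\begin{align*}
\zeta:=1+\sigma^2,\qquad
\tau^2:=\frac{\sigma^2(\zeta-\rho^2)}{\zeta^2-\rho^2}.
\end{align*}
Let the data follow \eqref{eq:dgp} with $\sum_{i=1}^n y_i=0$.
As $q,n\to\infty$ with $q/n\to\psi>1$, the classifier $\hat{\bw}=(\hat w_c,\hat w_s,\hat{\bw}_\epsilon)$ of \eqref{eq:def} has the following limits in probability:
\begin{align*}
\hat w_c\pto\frac{\zeta-\rho^2}{\zeta^2-\rho^2},\qquad
\hat w_s\pto\frac{\rho\sigma^2}{\gamma(\zeta^2-\rho^2)},\qquad
\frac1n\|\hat{\bw}_\epsilon\|_2^2\pto\frac{\psi}{\sigma_\epsilon^2(\psi-1)}\,\tau^2.
\end{align*}
\end{theorem}

Appendix~\ref{app:main} contains the proof, whose idea is as follows.
For $\bb=(b_c,b_s)\in\R^2$, let $F_n(\bb)$ be the smallest value of $\|\bw\|_2^2/n$ among solutions of $\bX\bw=\by$ with signal coefficients $\bb$.
This is a quadratic polynomial in $\bb$.
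For each fixed $\bb$ we show that
\begin{align}
F_n(\bb)\pto\alpha R(\bb),\qquad\text{where}\quad
\alpha:=\frac{\psi}{\sigma_\epsilon^2(\psi-1)},\quad
R(\bb):=\Var(y-b_cx_c-b_sx_s),
\label{eq:limit}
\end{align}
and $y$ is uniform on $\{-1,1\}$.
The theorem lists the minimizer and the minimum of $\alpha R$.
The factor $\psi/(\psi-1)$ comes from counting dimensions: of the $q$ noise directions, only $q-n+2$ remain available to fit a given residual.

\subsection{Relation to the original proof}

Table~\ref{tab:comparison} shows what replaces each part of the original argument.
Both proofs rest on the same chi-square law, which is quoted there and proved here.
The main saving is that the scalar limit \eqref{eq:limit} yields all three conclusions, so neither block of the classifier has to be computed.

\begin{table}[h]
\centering
\small
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}
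\label{tab:comparison}
\medskip
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{4.2cm}}
\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Identify the classifier & Relaxed problem, Cauchy--Schwarz, and a feasibility check through the whitened Gram matrix & Each squared margin is at least one\\
\addlinespace
Handle the noise matrix & Inverse Wishart identity (quoted) & Projection of one Gaussian vector\\
\addlinespace
Signal coefficients & Woodbury identity for pseudoinverses, then limits of two matrix blocks & Minimizer of $F_n$\\
\addlinespace
Noise norm & Second Woodbury expansion, then the limit of a three-term quadratic form & Minimum of $F_n$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{The role of the noise scale}

The chi-square variable concentrates whenever $q-n\to\infty$.
The same proof therefore covers other dimensions and noise scales.
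It shows that the ridge effect of \citet{kobak2020} and \citet{zhou2020} persists, with the penalty multiplied by $(q-n+2)/q$.

\begin{proposition}[General dimension and noise scale]
\label{prop:ridge}
Keep $\gamma,\sigma,\rho$ and the labels as in Theorem~\ref{thm:main}, and allow $\sigma_\epsilon>0$ to depend on $n$.
Suppose that $n\to\infty$, $q-n\to\infty$, and
\begin{align*}
\eta_n:=\frac{\sigma_\epsilon^2}{n}\cdot\frac{q-n+2}{q}\to\eta\in[0,\infty).
\end{align*}
Let $\bb_\eta$ minimize $R(\bb)+\eta\|\bb\|_2^2$.
Then $(\hat w_c,\hat w_s)\pto\bb_\eta$ and $\eta_n\|\hat{\bw}_\epsilon\|_2^2\pto R(\bb_\eta)$.
\end{proposition}

See Appendix~\ref{app:ridge} for the proof.
For fixed $\sigma_\epsilon$ we have $\eta=0$.
The first two limits in Theorem~\ref{thm:main} thus also hold when $q/n\to\infty$, and when $q/n\to1$ with $q-n\to\infty$.

\section{Discussion and Conclusion}
\label{sec:conclusion}

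We have derived the whitened max-margin limits from the pointwise limit of one quadratic polynomial.
This also explains their form.
Whitening forces the classifier to interpolate, and the cost of interpolating with isotropic noise is proportional to the squared error left by the signal features.
The classifier therefore performs least squares on those features in the limit.

The argument has the same limitations as the theorem.
It uses that the noise is Gaussian and isotropic, and it concerns whitening with the empirical covariance matrix.
It does not cover the shrinkage estimator that \citet{holstege2026} use in most of their experiments, for which the margins need not be uniform.

\subsection*{AI use statement}

The text and proofs of this paper were produced by an AI system. No claim relies on numerical experiments.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
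\label{app:main}

Reordering the observations does not change $\hat{\bw}$, so we may treat the balanced labels as fixed.
We take $n$ large enough that $q\ge n-1$.
Both $\by$ and the columns of $\bX$ lie in $\one^\perp$, the space of vectors in $\R^n$ whose entries sum to zero.
We write $\chi^2_k$ for a sum of $k$ independent squared standard normal variables.

\begin{lemma}[Cost of fitting a residual]
\label{lem:cost}
Almost surely, $\bE$ maps $\R^q$ onto $\one^\perp$.
For each fixed $\br\in\one^\perp$, the shortest solution $\bu(\br)$ of $\bE\bu=\br$ satisfies
\begin{align}
\|\bu(\br)\|_2^2\overset{d}{=}\frac{q}{\sigma_\epsilon^2\,\chi^2_{q-n+2}}\,\|\br\|_2^2.
\label{eq:cost}
\end{align}
\end{lemma}

\begin{proof}
By scaling, assume $\|\br\|_2=1$, and extend $\bm f_1:=\br$ to an orthonormal basis $\bm f_1,\dots,\bm f_{n-1}$ of $\one^\perp$.
In this basis, $\bE\bu$ has coordinates $\bg_j^\top\bu$, where $\bg_j:=\bE^\top\bm f_j$.
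Since $\bm f_j\perp\one$, the centering cancels and $\bg_j=\sum_i(\bm f_j)_i\,\bm\epsilon_i$.
By orthonormality, the $\bg_j$ are independent $\mathcal N(\bm 0,(\sigma_\epsilon^2/q)\bm I_q)$ vectors.
There are at most $q$ of them, so they are almost surely linearly independent, and $\bE$ is onto.

The system $\bE\bu=\br$ now reads
\begin{align*}
\bg_1^\top\bu=1,\qquad \bu\in K:=\{\bg_2,\dots,\bg_{n-1}\}^\perp.
\end{align*}
Its shortest solution is $\bm p/\|\bm p\|_2^2$, where $\bm p$ is the orthogonal projection of $\bg_1$ onto $K$.
Thus $\|\bu(\br)\|_2^2=1/\|\bm p\|_2^2$.
The space $K$ has dimension $q-n+2$ and is independent of $\bg_1$, so $\|\bm p\|_2^2\overset{d}{=}(\sigma_\epsilon^2/q)\chi^2_{q-n+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cost}, $\bX\bw=\by$ is almost surely solvable, so $\hat{\bw}$ is its shortest solution (Section~\ref{sec:theory}).
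Among solutions with signal coefficients $\bb$, the shortest has noise coefficients $\bu(\by-\bC\bb)$.
Hence $\hat{\bb}:=(\hat w_c,\hat w_s)$ minimizes
\begin{align*}
F_n(\bb)=\frac1n\|\bb\|_2^2+\frac1n\|\bu(\by-\bC\bb)\|_2^2,
\end{align*}
and $F_n(\hat{\bb})=\|\hat{\bw}\|_2^2/n$.
As $\bu(\cdot)$ is linear, $F_n$ is a quadratic polynomial.

\medskip\noindent
\textbf{Step 1: the limit at a fixed point.}
Fix $\bb$ and let $\br:=\by-\bC\bb$.
Then $\|\br\|_2^2/n$ is the sample variance of $y-b_cx_c-b_sx_s$.
It converges in probability to $R(\bb)$, by the law of large numbers for the first two moments within each class of $n/2$ observations.
Since $\br$ is independent of $\bE$, \eqref{eq:cost} holds conditionally on $\br$.
The law of large numbers also gives $\chi^2_{q-n+2}/q\pto1-1/\psi$.
Therefore $F_n(\bb)\pto\alpha R(\bb)$, which is \eqref{eq:limit}.

\medskip\noindent
\textbf{Step 2: minimizing the limit.}
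By \eqref{eq:dgp}, $\Var(x_c)=\Var(x_a)=\zeta$, $\Cov(y,x_c)=1$, and $\Cov(y,x_a)=\Cov(x_c,x_a)=\rho$.
With $t:=\gamma b_s$, this gives
\begin{align*}
R(\bb)=1-2(b_c+\rho t)+\zeta b_c^2+2\rho\,b_ct+\zeta t^2.
\end{align*}
The Hessian is positive definite because $\zeta>\rho>0$ and $\gamma>0$.
The minimizer $\bb^*$ solves $\zeta b_c+\rho t=1$ and $\rho b_c+\zeta t=\rho$, so
\begin{align*}
b_c^*=\frac{\zeta-\rho^2}{\zeta^2-\rho^2},\qquad
t^*=\gamma b_s^*=\frac{\rho\sigma^2}{\zeta^2-\rho^2},\qquad
R(\bb^*)=1-b_c^*-\rho t^*=(\zeta-1)b_c^*=\tau^2.
\end{align*}

\noindent
\textbf{Step 3: the minimizer and the minimum converge.}
The coefficients of a quadratic polynomial on $\R^2$ are fixed linear combinations of its values at the six points $(0,0)$, $(\pm1,0)$, $(0,\pm1)$ and $(1,1)$.
By Step~1, the coefficients of $F_n$ therefore converge in probability to those of $\alpha R$.
On the open set where the Hessian is positive definite, the minimizer and the minimum are continuous functions of the coefficients, by Cramer's rule.
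Consequently $\hat{\bb}\pto\bb^*$ and $F_n(\hat{\bb})\pto\alpha\tau^2$.
This gives the first two limits, and the third follows from
\[
\frac1n\|\hat{\bw}_\epsilon\|_2^2=F_n(\hat{\bb})-\frac1n\|\hat{\bb}\|_2^2\pto\alpha\tau^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}
\label{app:ridge}

\begin{proof}
The vector $\hat{\bb}$ also minimizes $n\eta_nF_n$.
For fixed $\bb$ and $\br=\by-\bC\bb$, the argument of Step~1 gives
\begin{align*}
\eta_n\|\bu(\br)\|_2^2\overset{d}{=}\frac{q-n+2}{\chi^2_{q-n+2}}\cdot\frac{\|\br\|_2^2}{n}\pto R(\bb),
\end{align*}
with the chi-square variable independent of $\br$.
Hence $n\eta_nF_n(\bb)\pto R(\bb)+\eta\|\bb\|_2^2$, a quadratic with positive definite Hessian.
As in Step~3, $\hat{\bb}\pto\bb_\eta$ and
$\eta_n\|\hat{\bw}_\epsilon\|_2^2=n\eta_nF_n(\hat{\bb})-\eta_n\|\hat{\bb}\|_2^2\pto R(\bb_\eta)$.
\end{proof}

\end{document}
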